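# Maximal Bethe Likelihood of the Restricted Boltzmann Machine and Wyner's Common Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bethe approximation gives a cheap estimate of the log-likelihood of a restricted Boltzmann machine, and has been proposed for training and cross-validation. We determine how large this estimate can be. For every data distribution, its supremum over machines of all widths exceeds the largest possible true log-likelihood by exactly Wyner's common information of the data. For data of full support whose components are not independent, this value is approached at rate $1/M$ in the number of hidden nodes, and machines approaching it never converge to the data distribution. For data generated by a random machine with zero fields, the excess is extensive throughout the stable region. An extensive excess is then produced by linearly many hidden nodes with a unique message passing fixed point.

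---

A restricted Boltzmann machine (RBM) describes correlated binary data by coupling them to a layer of hidden nodes [1,2]. Training it, or choosing the width of this layer, requires an intractable partition function. Huang and Toyoizumi [3] summed out the hidden layer and applied the Bethe approximation to the resulting factor graph. They found good accuracy on machines with random weights, and proposed the approximate log-likelihood for learning and cross-validation. The related Thouless–Anderson–Palmer likelihood has since been used to train and evaluate large machines [4,5].

A machine selected for its Bethe likelihood is, however, no longer random, and the selection may reward the error of the approximation. Heinemann and Globerson [6] and Pitkow, Ahmadian and Miller [7] studied Bethe learning for fully observed models on a fixed graph. They showed that some marginals are reproduced by no stable fixed point, and are matched only by a mixture of fixed points. Sufficiently weak correlations escape this failure [7]. Ref. [7] remarks that such marginals also exist with hidden variables, and Ruozzi's inequality [8] fixes the sign of the error for ferromagnets. To our knowledge, two basic questions remain unasked for the RBM: what is the maximal Bethe likelihood, and which distribution does its maximization learn?

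Here we answer both questions in the limit of many hidden nodes, in terms of Wyner's common information [9,10]. We then show that the effect is extensive for the zero-field ensemble of Ref. [3]. Two ingredients are borrowed: the dual description of common information [11,12], and the observation that splitting factors into many weak copies turns belief propagation into naive mean field theory [13].

Consider $N$ visible spins $\sigma\in\{\pm1\}^N$ and $M$ hidden spins $s\in\{\pm1\}^M$, with weights $w_{ai}$, hidden fields $h_a$ and visible fields $\phi_i$. We write $\theta=(w,h,\phi)$. The visible distribution is $P_\theta=e^{V_\theta}/Z$, where

$$V_\theta(\sigma)=\phi\cdot\sigma+\sum_a\psi_a(\sigma),\qquad \psi_a(\sigma)=\ln 2\cosh(h_a+w_a\cdot\sigma).\tag{1}$$

On the factor graph with factors $e^{\psi_a}$, the cavity equations read

$$\begin{aligned}m_{i\to a}&=\tanh\Big(\phi_i+\sum_{b\ne a}u_{b\to i}\Big),\\ u_{a\to i}&=\operatorname{artanh}\big[\tanh w_{ai}\,\tanh(h_a+G_{a\to i})\big],\qquad G_{a\to i}=\sum_{j\neq i}\zeta_{aj}.\end{aligned}\tag{2}$$

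Since $2\cosh$ is a sum of two exponentials, the sum over spins in Eq. (2b) of Ref. [3] factorizes, giving $\zeta_{aj}=\operatorname{artanh}(m_{j\to a}\tanh w_{aj})$. We call this the *exact form* of the iteration. The central limit approximation of Ref. [3] gives the *Gaussian form*, $\zeta_{aj}=w_{aj}m_{j\to a}$.

Let $S$ denote entropy and $Q_m$ the product distribution with magnetization $m$. For a distribution $b$ with magnetization $m$, put $T(b)=\mathrm{KL}(b\|Q_m)=S(Q_m)-S(b)$. The Bethe partition function is

$$\ln Z_B=\max_{m,b_1,\dots,b_M}\Big\{\phi\cdot m+S(Q_m)+\sum_a\big[\mathbb E_{b_a}\psi_a-T(b_a)\big]\Big\},\tag{3}$$

where every $b_a$ has magnetization $m$. Because all factors are positive, the maximum is attained at the beliefs of a fixed point of the exact form [14].

For a data distribution $D$, no normalized model has expected log-likelihood above $-S(D)$. We define the Bethe log-likelihood and its excess over this bound by

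$$L_B(\theta)=\mathbb E_DV_\theta-\ln Z_B,\qquad \Delta(\theta)=L_B(\theta)+S(D).$$

Let $\Delta_M$ be the supremum of $\Delta$ over machines with $M$ hidden nodes. It is nondecreasing in $M$, since a disconnected node has no effect. One may take $D$ to be the population distribution, so a positive excess is not removed by held-out data.

Wyner's common information $C(D)$ is the least mutual information between $\sigma$ and a variable $U$ given which the spins are independent. Equivalently,

$$C(D)=S(D)-K(D),\qquad K(D)=\max\Big\{\sum_u\pi_uS(Q_{m^u}):\ \sum_u\pi_uQ_{m^u}=D\Big\},\tag{4}$$

with mixture weights $\pi_u>0$. The graph of $K$ is the upper boundary of the convex hull of the compact set $\{(Q_m,S(Q_m))\}$. Thus a finite mixture attains the maximum, and $K$ is concave and upper semicontinuous. Moreover, $C(D)>0$ unless $D$ is a product. We call $D$ *positive* if it has full support.

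**Theorem 1.** *For every $D$, one has $\Delta_M\le C(D)$ for all $M$, and*

$$\lim_{M\to\infty}\Delta_M=C(D).$$

*For any prescribed $\varepsilon>0$, the limit can be approached by machines whose weights all equal $\pm\varepsilon$. If $D$ is positive and not a product, there are $c_1,c_2>0$, depending on $D$, such that for all $M\geq1$,*

$$\frac{c_1}{M}\le C(D)-\Delta_M\le\frac{c_2}{M}.\tag{5}$$

*Proof.* Write $D=\sum_u\pi_ub^u$ with arbitrary distributions $b^u$. In Eq. (3), choose $b_a=b^u$ for every $a$, and then average over $u$. This gives

$$\Delta(\theta)\le S(D)-\sum_u\pi_uS(b^u)+(M-1)\sum_u\pi_uT(b^u).\tag{6}$$

An optimal mixture in Eq. (4) yields $\Delta_M\le C(D)$.

For the converse, consider the naive mean field approximation for an arbitrary function $V$ on $\{\pm1\}^N$:

$$\Phi(V)=\max_m\{\mathbb E_{Q_m}V+S(Q_m)\}=\max_b\{\mathbb E_bV+K(b)\}.$$

It is the convex conjugate of $-K$. Hence, by the Fenchel–Moreau theorem,

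$$\sup_V\{\mathbb E_DV-\Phi(V)\}=-K(D).\tag{7}$$

Fix $V$ and $\varepsilon$. The matrix $(e^{2\varepsilon\tau\cdot\sigma})$, indexed by $\sigma,\tau\in\{\pm1\}^N$, is a tensor power of an invertible $2\times2$ matrix and has constant row sums. After adding a large constant to $V$, we can therefore write

$$V=\sum_\tau x_\tau,\qquad x_\tau(\sigma)=A_\tau e^{2\varepsilon\tau\cdot\sigma},\qquad A_\tau>0.$$

Let $B=\max_{\tau,\sigma}x_\tau(\sigma)$. Take $\phi=0$ and, for each $\tau$, take $k$ hidden nodes with

$$w_a=\varepsilon\tau,\qquad e^{2h_a}=A_\tau/k.\tag{8}$$

For such a node, $\psi_a=-h_a-\varepsilon\tau\cdot\sigma+\chi_\tau$, where $\chi_\tau=\ln(1+x_\tau/k)\in[0,B/k]$. The linear terms cancel in $V_\theta$, and $0\le x_\tau-k\chi_\tau\le B^2/(2k)$. Thus the oscillation (maximum minus minimum) of $V_\theta-V$ is at most $2^NB^2/(2k)$.

If $b$ has magnetization $m$, the Gibbs variational principle and Hoeffding's lemma give

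$$\mathbb E_b\psi_a-\mathbb E_{Q_m}\psi_a-T(b)\le\ln\mathbb E_{Q_m}e^{\chi_\tau-\mathbb E_{Q_m}\chi_\tau}\le\frac{B^2}{8k^2}.$$

Summing over the $2^Nk$ nodes shows that $\ln Z_B\le\Phi(V_\theta)+2^NB^2/(8k)$. Consequently,

$$L_B(\theta)\ge\mathbb E_DV-\Phi(V)-2^NB^2/k.\tag{9}$$

Together with Eq. (7), this proves the limit.

Now let $D$ be positive and not a product. Since $\Phi(V)\ge\max V$,

$$\mathbb E_DV-\Phi(V)\le-(\min D)(\max V-\min V).\tag{10}$$

The supremum in Eq. (7) is therefore attained at some $V^*$. Applying Eq. (9) to $V^*$ gives the upper bound in Eq. (5).

For any optimal $V^*$ and any optimal mixture, the nonnegative numbers $\Phi(V^*)-\mathbb E_{Q_{m^u}}V^*-S(Q_{m^u})$ average to zero. Each $m^u$ thus attains $\Phi(V^*)$. It lies in $(-1,1)^N$, because the entropy has infinite slope at the boundary. Writing $\partial_iV=\frac12(V|_{\sigma_i=1}-V|_{\sigma_i=-1})$, stationarity gives

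$$\operatorname{artanh}m_i^u=\mathbb E_{Q_{m^u}}\partial_iV^*.\tag{11}$$

Finally, insert $b^u=(1-t)Q_{m^u}+tD$ into Eq. (6). Concavity gives $S(b^u)\ge(1-t)S(Q_{m^u})+tS(D)$. Also,

$$T(b^u)\le\mathrm{KL}(b^u\|Q_{m^u})\le t^2\chi^2(D\|Q_{m^u}).$$

These chi-square divergences are finite because $m^u$ is interior. Let $B'\ge C(D)$ bound all of them. Then $\Delta_M\le(1-t)C(D)+MB't^2$, and $t=C(D)/(2MB')$ proves the lower bound in Eq. (5). ∎

For positive, non-product data, Theorem 1 shows that no finite width maximizes the Bethe score. The machines that it favors are not good models of the data.

**Theorem 2.** *Let $D$ be positive and not a product, and let $\Delta(\theta_n)\to C(D)$. Every limit point $P^*$ of the true distributions $P_{\theta_n}$ is positive and satisfies*

$$P^*\ne D,\qquad \max_{i,\sigma}\sum_{j\ne i}\big|\partial_i\partial_j\ln P^*(\sigma)\big|>1.\tag{12}$$

*For Lebesgue-almost every $D$, the sequence converges, and*

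$$P^*(\sigma)\propto D(\sigma)\exp\frac{\partial C}{\partial D(\sigma)}.\tag{13}$$

The gradient in Eq. (13) is taken along the probability simplex, and is defined up to an irrelevant constant.

*Proof.* Choosing $b_a=Q_m$ in Eq. (3) shows that $\ln Z_B\ge\Phi(V_\theta)$. Hence $V_{\theta_n}$ is a maximizing sequence in Eq. (7). By Eq. (10) it is bounded modulo constants. Every limit point therefore has the form $P^*\propto e^{V^*}$ with $V^*$ optimal.

Suppose that $P^*=D$. Draw $(U,\sigma)$ from an optimal mixture, fix $i$, and put

$$X=\operatorname{artanh}m_i^U,\qquad Y=\partial_i\ln D(\sigma).$$

Equation (11) says that $X=\mathbb E[Y\mid U]$, so that $\mathbb EY^2=\mathbb EX^2+\mathbb E(Y-X)^2$. On the other hand, conditional independence gives

$$\tanh Y=\mathbb E[\sigma_i\mid\sigma_{\setminus i}]=\mathbb E[\tanh X\mid\sigma_{\setminus i}].$$

The function $\operatorname{artanh}^2$ is convex, so Jensen's inequality gives $\mathbb EY^2\le\mathbb EX^2$. It follows that $X=Y$ almost surely. Every pair $(u,\sigma)$ has positive probability, so $Y$ is constant. Thus each spin is independent of the others, a contradiction.

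Since $D$ is not a product, Eq. (11) has two distinct solutions $m,m'$. Choose $i$ with $|m_i-m_i'|=\|m-m'\|_\infty$. Differentiating $\mathbb E_{Q_x}\partial_iV^*$ along the segment from $m$ to $m'$ gives

$$\|m-m'\|_\infty<|\operatorname{artanh}m_i-\operatorname{artanh}m_i'|\le\|m-m'\|_\infty\max_\sigma\sum_{j\ne i}|\partial_i\partial_jV^*(\sigma)|.$$

This proves Eq. (12). Lastly, $V^*$ is optimal exactly when $-V^*$ is a supergradient of $K$ at $D$. A concave function is differentiable almost everywhere. At such a point, $V^*=-\nabla K=\ln D+\nabla C$ up to a constant. ∎

The learned interactions thus have strength greater than one, however weakly the data are correlated. For example, take $D=(1+\rho\sigma_1\sigma_2)/4$ with $0<\rho<1$. It is the equal mixture of the product states with $m=\pm(\sqrt\rho,\sqrt\rho)$. For $J=\operatorname{artanh}(\sqrt\rho)/\sqrt\rho$, these states attain $\Phi(J\sigma_1\sigma_2)$, because $2m_1m_2\le m_1^2+m_2^2$ reduces the maximization to the Curie–Weiss problem. The mixture is therefore optimal, and Eq. (11) forces $V^*=J\sigma_1\sigma_2$ up to a constant. The learned correlation is

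$$\tanh J>\tanh1\approx0.76\qquad\text{for every }\rho\in(0,1).$$

A single hidden node, for which the graph is a tree, would have learned $\rho$ exactly.

The construction in Theorem 1 uses exponentially many hidden nodes, and Theorem 2 involves several coexisting mean field solutions. We next show that an extensive excess needs neither. Let $D$ be the visible distribution of a teacher machine with zero fields, $M_0$ hidden nodes, and independent weights $W_{ai}\sim\mathcal N(0,g/N)$. We let $N\to\infty$ with $M_0/N\to\alpha$, where $\alpha,g>0$.

At zero field, $u=0$ is a fixed point of both forms of Eq. (2). There the variance recursion of Ref. [3] becomes

$$\mathcal V_{i\to a}=\sum_{b\ne a}\tanh^2w_{bi}\sum_{j\ne i}w_{bj}^2\,\mathcal V_{j\to b}.\tag{14}$$

We call its spectral radius the stability parameter. For the teacher it tends to $\lambda=\alpha g^2$, so the stable region is $\lambda<1$.

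The estimate that Ref. [3] attaches to a fixed point of the Gaussian form is

$$\ln Z_G=\sum_i\ln\sum_{\sigma_i}e^{\phi_i\sigma_i}\prod_a2\cosh(h_a+G_{a\to i}+w_{ai}\sigma_i)-(N-1)\sum_a\ln2\cosh(h_a+G_a),\tag{15}$$

where $G_a=\sum_j\zeta_{aj}$. We have omitted its variance factors, which cancel identically. If a zero-field machine has $u=0$ as its only fixed point in both forms, then $Z_G=Z_B$ and

$$L_B=-N\ln2+\mathbb E_D\sum_a\ln\cosh(w_a\cdot\sigma)-\sum_{a,i}\ln\cosh w_{ai}.\tag{16}$$

With $\xi$ standard normal, define

$$j(x)=\mathbb E\ln\cosh(x+\sqrt x\,\xi)-\frac x2,\qquad\gamma=g\min(\alpha,\sqrt\alpha),\qquad \delta_*=\frac{\gamma}{2(1+\gamma)}-\alpha j(g).$$

**Theorem 3.** *For the zero-field teacher with $\alpha g^2<1$, one has $\delta_*>0$ and $S(D)/N\to\ln2-\alpha j(g)$ in probability. For each $\eta>0$, the following hold with probability tending to one.*

*(a) The common information satisfies*

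$$\delta_*-\eta\le\frac{C(D)}N\le\frac{\alpha g}2-j(\alpha g)-\alpha j(g)+\eta.$$

*(b) There is a zero-field student with $kN$ hidden nodes, where $k=k(\alpha,g,\eta)$, for which $\Delta\ge(\delta_*-\eta)N$. Its only fixed point, in either form, is $u=0$, and its stability parameter is below $\eta$. If $\alpha\le1/2$, both parallel iterations converge from every initial condition.*

*(c) If $g$ is below a threshold $g_0(\alpha)>0$, there is a zero-field student with exactly $M_0$ hidden nodes for which both parallel iterations converge to $u=0$ from every initial condition, and*

$$\frac{\Delta}{N}\ge\frac{\alpha^4g^3}{2(1+\sqrt\alpha)^6}-\eta.$$

The proof needs an estimate on one sweep of Eq. (2). We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For messages $u$, put $H_i=\sum_au_{a\to i}$, $m_i=\tanh H_i$ and $R=|m|+\|u\|_F$. Primes denote values after one parallel sweep in either form.

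**Lemma.** *Suppose that the fields vanish, $\|w\|^2\le c$, and $|w_a|\le\varepsilon\le1$ for all $a$. With constants depending only on $c$,*

$$\|u'\|_F=O(\varepsilon R),\qquad\big|H'-(w^{\mathsf T}\Lambda w-\operatorname{diag}d)\,m\big|=O(\varepsilon R),\tag{17}$$

*where $\Lambda$ is diagonal with entries in $[0,1]$ and $0\le d_i\le\sum_aw_{ai}^2$. Suppose also that $N\sum_aw_{ai}^4\le\varepsilon^2$ for all $i$, and that $|u_{a\to i}|\le|w_{ai}|$, as holds after any sweep. Then $d_i=\sum_aw_{ai}^2-O(\varepsilon)$.*

*Proof.* For $|x|\le1$, the number $\operatorname{artanh}(x\tanh w)$ lies between $x\tanh w$ and $xw$. It thus equals $xw(1-\vartheta w^2)$ with $0\le\vartheta\le1/3$. In either form we obtain

$$\zeta_{ai}=w_{ai}(m_i+e_{ai}),\qquad|e_{ai}|\le|u_{a\to i}|+w_{ai}^2|m_i|.$$

Hence $\|e\|_F$, $\|\zeta\|_F$ and $|G|$ are $O(R)$, and $|G-wm|\le\varepsilon\|e\|_F$.

Put $y_{ai}=w_{ai}\tanh(G_a-\zeta_{ai})$. Then $\|u'\|_F\le\|y\|_F\le\varepsilon|G|+\varepsilon\|\zeta\|_F=O(\varepsilon R)$. Furthermore, $|H_i'-\sum_ay_{ai}|\le\sum_aw_{ai}^2|y_{ai}|$.

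Write $\tanh G_a=\Lambda_aG_a$ and $\tanh(G_a-\zeta_{ai})=\tanh G_a-\beta_{ai}\zeta_{ai}$. The mean value theorem gives $\beta_{ai}\in[0,1]$ and $1-\beta_{ai}\le|G_a|+\varepsilon$. With $d_i=\sum_aw_{ai}^2\beta_{ai}$,

$$\sum_ay_{ai}=(w^{\mathsf T}\Lambda G)_i-d_im_i-\sum_aw_{ai}^2\beta_{ai}e_{ai}.$$

Since $\sum_aw_{ai}^4\le c\varepsilon^2$, the Cauchy–Schwarz inequality bounds both error vectors by $O(\varepsilon R)$. This proves Eq. (17). Under the additional assumptions $R=O(\sqrt N)$, so

$$\sum_aw_{ai}^2(1-\beta_{ai})\le\varepsilon|G|/\sqrt N+c\varepsilon=O(\varepsilon).\qquad∎$$

*Proof of Theorem 3.* We first check that $\delta_*>0$. For $Y=x+\sqrt x\,\xi$, the densities at $\pm y$ have ratio $e^{2y}$, so $q:=\mathbb E\tanh Y=\mathbb E\tanh^2Y$. Gaussian integration by parts gives $\mathbb E[Y\tanh Y]=x$ and $j'(x)=q/2$. The Cauchy–Schwarz inequality and the Lipschitz property of $\tanh$ give $x/(1+x)\le q\le x$. Moreover,

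$$\frac x2-j(x)=\mathbb E\big[\ln2-S(Q_{\tanh Y})\big]\ge\frac q2.\tag{18}$$

Thus $j(x)\le x^2/4$ and $j(x)\le x^2/[2(1+x)]$. If $\alpha\le1$, the second bound gives $2\delta_*/\gamma\ge1/(1+\gamma)-g/(1+g)$, which is positive because $g\gamma=\lambda<1$. If $\alpha>1$, the first gives $\delta_*\ge\gamma/[2(1+\gamma)]-\gamma^2/4$, which is positive because $\gamma=\sqrt\lambda<1$.

Next we compute averages $\langle\cdot\rangle$ over the teacher's joint law of $(\sigma,s)$. Its partition function has $\mathbb EZ=2^{N+M_0}e^{gM_0/2}$. For independent uniform $\sigma,\sigma'$,

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\cosh^{M_0}\Big(\frac{g\,\sigma\cdot\sigma'}N\Big)\le\Big(1-\frac{g^2M_0}N\Big)^{-1/2}.$$

The Paley–Zygmund and Markov inequalities, with Gaussian concentration of $\ln Z$, give the known annealed formula $\ln Z=\ln\mathbb EZ+o(N)$ in probability [15].

We use the planting argument of Ref. [16]. In the planted law, $(\sigma,s)$ is uniform and $W=W^0+(g/N)s\sigma^{\mathsf T}$, where $W^0$ is an independent copy of the original weights. For any event $\mathcal A$,

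$$\mathbb E[Z\langle1_{\mathcal A}\rangle]=\mathbb EZ\cdot\mathbb P_{\rm pl}(\mathcal A).$$

Say that a quantity *concentrates* if every fixed deviation from its limit has probability exponentially small in $N$. Suppose that $f(W,\sigma,s)$ concentrates under planting and is uniformly bounded for typical $W$. By the annealed formula and Markov's inequality, $\langle f\rangle$ then has the same limit in probability.

Under planting, the variables $s_aW_a\cdot\sigma$ are independent with law $\mathcal N(g,g)$. Likewise, the variables $\sigma_i(W^{\mathsf T}s)_i$ are independent normals with mean and variance $gM_0/N$. Using Eq. (18), we get

$$\frac1N\Big\langle\sum_a\ln\cosh(W_a\cdot\sigma)\Big\rangle\to\alpha j(g)+\frac{\alpha g}2,\qquad\frac1N\big\langle S(Q_{\tanh W^{\mathsf T}s})\big\rangle\to\ln2-\frac{\alpha g}2+j(\alpha g).\tag{19}$$

The first limit gives the stated value of $S(D)=\ln Z-\langle V\rangle$. The second gives the upper bound in (a), by taking $U=s$ in Eq. (4).

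The student in (b) is built from a resolvent, for which we use the following standard facts [17,18]. The extreme eigenvalues of $W^{\mathsf T}W$ concentrate at $g(1+\sqrt\alpha)^2$ and at $z_-$, where $z_-=0$ for $\alpha\le1$ and $z_-=g(\sqrt\alpha-1)^2$ otherwise. For real $z<z_-$, the normalized trace of $(W^{\mathsf T}W-z)^{-1}$ concentrates at the Marchenko–Pastur transform $r>0$, which satisfies

$$z+\frac1r=\frac{\alpha g}{1+gr}.\tag{20}$$

As $z\uparrow z_-$, $gr$ tends to infinity for $\alpha\le1$, and to $1/(\sqrt\alpha-1)$ otherwise.

Put $X=r^{-1}(W^{\mathsf T}W-z)^{-1}$. By rotation invariance and Lévy's concentration inequality on the sphere, $v^{\mathsf T}Xv$ concentrates at $1$ for each fixed unit vector $v$. In particular, $\max_i|X_{ii}-1|\to0$. Choose a constant $c\geq2$ such that $0\preceq X\preceq c$ with high probability. For $\alpha\le1/2$ we can take $c=2$, since Eq. (20) gives $\|X\|\le1/(|z|r)<1/(1-\alpha)$.

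Now take $v=\sigma/\sqrt N$ and $y=Wv$, and let $W_\perp$ be the restriction of $W$ to $v^\perp$. The Schur complement formula gives

$$z+\frac1{r\,v^{\mathsf T}Xv}=y^{\mathsf T}\Theta y,\qquad\Theta=1-W_\perp(W_\perp^{\mathsf T}W_\perp-z)^{-1}W_\perp^{\mathsf T}.$$

Planting changes only $y$. The matrix $\Theta$ is independent of $y$ and has a rotation invariant law, so the law of $y^{\mathsf T}\Theta y/|y|^2$ is unchanged by planting. Without planting, $|y|^2$ concentrates at $\alpha g$, so this ratio concentrates at $1/(1+gr)$ by Eq. (20). With planting, $|y|^2$ concentrates at $\alpha g(1+g)$. Therefore

$$\frac{\langle\sigma^{\mathsf T}X\sigma\rangle}N\to\frac1{1+\gamma_z},\qquad\gamma_z=\frac{\alpha g^2r}{1+gr},\tag{21}$$

and $\gamma_z\to\gamma$ as $z\uparrow z_-$.

Fix $0<\kappa<1$ and an $N\times N$ orthogonal matrix $\Omega$. The student has $k$ copies of each row of $k^{-1/2}\Omega[\kappa(c-X)]^{1/2}$. Thus

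$$w^{\mathsf T}w=\kappa(c-X),\qquad|w_a|^2\le c/k,\qquad\sum_aw_{ai}^2=\kappa(c-1)+o(1).$$

For large $N$ we can choose $\Omega$ so that also

$$\max_iN\sum_aw_{ai}^4\le\frac{48c^2}k,\qquad\mathbb E_D\sum_a(w_a\cdot\sigma)^4\le\frac{6c^2N}k.\tag{22}$$

Indeed, take $\Omega$ Haar distributed. A uniform unit vector $v$ has $\mathbb E\|v\|_4^4\le3/N$. By Lévy's inequality, $\|v\|_4$ exceeds $2(3/N)^{1/4}$ with probability exponentially small in $\sqrt N$. The first bound thus holds with probability tending to one. By Markov's inequality, the second holds with probability at least $1/2$.

Apply the Lemma with $\varepsilon^2=48c^2/k$ and $k$ large. The symmetric matrix in Eq. (17) has its spectrum in

$$[-\kappa(c-1)-O(\varepsilon),\ \kappa+O(\varepsilon)].$$

At a fixed point, Eq. (17) gives $\|u\|_F=O(\varepsilon|m|)$ and

$$|m|^2\le m\cdot H\le(\kappa+O(\varepsilon))|m|^2.$$

Hence $m=0$ and $u=0$. When $c=2$, it also gives $R'\le(\kappa+O(\varepsilon))R$ after the first sweep, which proves global convergence. The row sums in Eq. (14) are at most $c\varepsilon^2$, which bounds the stability parameter.

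We may now use Eq. (16). From $x^2/2-x^4/12\le\ln\cosh x\le x^2/2$ and Eqs. (21) and (22),

$$\frac{L_B}N+\ln2\ge\frac\kappa{2N}\big(\operatorname{tr}X-\langle\sigma^{\mathsf T}X\sigma\rangle\big)-\frac{c^2}{2k}=\frac{\kappa\gamma_z}{2(1+\gamma_z)}-\frac{c^2}{2k}+o(1).$$

Choosing $z$ near $z_-$, then $\kappa$ near $1$, and then $k$ large proves (b). The lower bound in (a) follows from Theorem 1.

For (c), let $\Gamma=WW^{\mathsf T}W$ and $w=W+t\Gamma$, with $t=\alpha^2/(1+\sqrt\alpha)^6$. For small $g$, the norm $\|w\|$ is small with high probability. The Lemma with $c=1$ and $\varepsilon=\|w\|$ then gives $R'\le R/2$, so both iterations converge to zero.

In orthonormal bases beginning with $s/\sqrt{M_0}$ and $\sigma/\sqrt N$, the planted matrix has independent blocks

$$W=\begin{pmatrix}p&v_1^{\mathsf T}\\v_2&W_1\end{pmatrix}.$$

Here $p$, $|v_1|^2$, $|v_2|^2$ and $v_2^{\mathsf T}W_1v_1$ concentrate at $g\sqrt\alpha$, $g$, $\alpha g$ and $0$, respectively. The corner entry of $\Gamma$ is $p(p^2+|v_1|^2+|v_2|^2)+v_2^{\mathsf T}W_1v_1$. Hence $\langle s^{\mathsf T}\Gamma\sigma\rangle/N\to\alpha g(\alpha g^2+g+\alpha g)$. Also $\operatorname{tr}(W^{\mathsf T}\Gamma)/N\to\alpha(1+\alpha)g^2$, so the difference of these two quantities tends to $\alpha^2g^3$.

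In Eq. (16), bound $\ln\cosh(w_a\cdot\sigma)$ from below by its tangent at $t=0$, noting that $\tanh(W_a\cdot\sigma)$ is the conditional mean of $s_a$. Bound the last sum by $\|w\|_F^2/2$. By Eq. (19), the terms independent of $t$ add up to $-S(D)+o(N)$. Since $\|\Gamma\|_F^2\le N\|W\|^6$,

$$\frac\Delta N\ge t\alpha^2g^3-\frac{t^2}2g^3(1+\sqrt\alpha)^6-o(1).$$

Our choice of $t$ gives (c). ∎

For $\alpha\le1$, the two limiting bounds in (a) are both $\alpha g/2+O(g^2)$ at weak coupling. The spurious gain is thus of first order in $g$, whereas the real gain over the uniform distribution, $\alpha j(g)$, is of second order. At $\alpha=0.5$ and $g=0.1$, no model can truly gain more than $0.00125$ nats per visible node for large $N$. The student in (b) can report $0.0238$, about nineteen times as much. It does so while passing the convergence and stability checks of Ref. [3].

It remains to consider the Gaussian estimate, Eq. (15), on general machines. Unlike the Bethe likelihood, it has no finite ceiling.

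**Proposition.** *Fix $N\ge2$ and $\varepsilon>0$. There are machines with weights $\pm\varepsilon$ and exactly uniform visible distribution for which $V_\theta(\sigma)-\ln Z_G$ is arbitrarily large, for every $\sigma$ and at every fixed point of the Gaussian form.*

*Proof.* Use Eq. (8) with $\phi=0$ and all $A_\tau=A$, and denote the common hidden field by $h$. By symmetry, $V_\theta$ is constant. Let $k\to\infty$ with $A$ fixed. At any fixed point,

$$u_{a\to i}=-w_{ai}+\frac Ake^{2G_{a\to i}}\sinh2w_{ai}+O(k^{-2}),$$

and so

$$G_{a\to i}=\sum_{j\ne i}w_{aj}\tanh(H_j+w_{aj})+O(k^{-1}).$$

Pairing nodes whose sign vectors differ only in $\tau_i$ gives $H_i=O(k^{-1})$. Hence $\zeta_{aj}=\varepsilon\tanh\varepsilon+O(k^{-1})$.

Put $x=\cosh2\varepsilon$ and $y=e^{2\varepsilon\tanh\varepsilon}$. Expand Eqs. (1) and (15) using $\ln2\cosh t=-t+e^{2t}+O(e^{4t})$. In both, the linear terms add up to $-Mh$. What remains is

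$$V_\theta-\ln Z_G=-N\ln2+2^NA\big[x^N-Nxy^{N-1}+(N-1)y^N\big]+O(k^{-1}).$$

Strict concavity gives $\ln x=\int_0^{2\varepsilon}\tanh t\,dt<\ln y$. The bracket is therefore positive, by strict convexity of $x^N$. Taking $A$ large and then $k$ large proves the claim. ∎

To summarize, the maximal Bethe log-likelihood of RBMs of unrestricted width is $-S(D)+C(D)$. For positive, non-product data, machines that approach this value learn the wrong distribution, given for almost every such $D$ by Eq. (13). For the zero-field random teacher in its stable region, an extensive excess appears at linear width, and at weak coupling it appears at the teacher's own width. These statements concern the objective function, and we have not analyzed a particular training dynamics or the effect of regularization. They show that the accuracy of the Bethe approximation on random machines does not by itself justify using it to rank fitted ones. The exact large-$N$ value of $C(D)/N$ for the random teacher remains open.

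---

[1] P. Smolensky, in *Parallel Distributed Processing*, Vol. 1 (MIT Press, 1986), pp. 194–281.

[2] G. E. Hinton, Neural Comput. **14**, 1771 (2002).

[3] H. Huang and T. Toyoizumi, Phys. Rev. E **91**, 050101(R) (2015), arXiv:1502.00186.

[4] M. Gabrié, E. W. Tramel, and F. Krzakala, Adv. Neural Inf. Process. Syst. **28** (2015), arXiv:1506.02914.

[5] E. W. Tramel, M. Gabrié, A. Manoel, F. Caltagirone, and F. Krzakala, Phys. Rev. X **8**, 041006 (2018), arXiv:1702.03260.

[6] U. Heinemann and A. Globerson, in *Proc. UAI* (2011), arXiv:1202.3731.

[7] X. Pitkow, Y. Ahmadian, and K. D. Miller, Adv. Neural Inf. Process. Syst. **24** (2011), arXiv:1106.0483.

[8] N. Ruozzi, Adv. Neural Inf. Process. Syst. **25** (2012).

[9] A. D. Wyner, IEEE Trans. Inf. Theory **21**, 163 (1975).

[10] W. Liu, G. Xu, and B. Chen, in *Proc. 48th Allerton Conference* (2010).

[11] H. S. Witsenhausen, SIAM J. Appl. Math. **31**, 313 (1976).

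[12] G. Braun, R. Jain, T. Lee, and S. Pokutta, Comput. Complexity **26**, 147 (2017).

[13] W. Wiegerinck and T. Heskes, Adv. Neural Inf. Process. Syst. **15** (2003); T. Minka, Microsoft Research Tech. Rep. MSR-TR-2005-173 (2005).

[14] J. S. Yedidia, W. T. Freeman, and Y. Weiss, IEEE Trans. Inf. Theory **51**, 2282 (2005).

[15] A. Barra, G. Genovese, and F. Guerra, J. Phys. A **44**, 245002 (2011).

[16] D. Achlioptas and A. Coja-Oghlan, in *Proc. FOCS* (2008), p. 793.

[17] K. R. Davidson and S. J. Szarek, in *Handbook of the Geometry of Banach Spaces*, Vol. 1 (North-Holland, 2001), p. 317.

[18] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010).
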